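# MARKOV DECISION PROCESSES WITH UNBOUNDED REWARDS: UNIFORM INTEGRABILITY INSTEAD OF CONTRACTION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A system moves through the states $S=\{1,2,\dots\}$ at times $n=0,1,\dots$. In state $i$ the controller selects an action $a$ from an arbitrary set $A$ and receives the reward $r(i,a)$, after which the system jumps to $j$ with probability $p^a(i,j)$. Let $v^*$ be the supremum of the total expected reward over all decision rules, and let $v(f)$ be the total expected reward of a (stationary) policy $f:S\to A$. Given a positive weight function $\mu$, we ask whether for every $\varepsilon>0$ one policy satisfies

$$v(f)\ge v^*-\varepsilon\mu\quad\text{in all states.}\tag{1.1}$$

VAN NUNEN & WESSELS [9, theorem 3.1], extending HARRISON [5] and WESSELS [15], proved (1.1) under three assumptions. First, the maximal expected sum $u$ of the positive rewards is finite. Second, all transition matrices contract the $\mu$-weighted norm by a common factor. Third, the maximal one-step reward is, up to a bounded error in that norm, a common eigenvector of these matrices.

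Later work kept only the first assumption, at the price of a weight that is dictated by the model. ORNSTEIN [10] obtained the error $\varepsilon v^*$ for nonnegative rewards. VAN DER WAL [14] obtained $\varepsilon u$ for rewards of both signs, provided conserving actions exist where $v^*\le0$. The strongest result of this kind known to us is that of FEINBERG & SONIN [4]; see also FEINBERG [3] and VAN DAWEN [2]. It approximates $s:=\sup_f v(f)$ within $\varepsilon\ell$, where $\ell$ is an excessive function dominating the value that policies can leave uncollected forever. These error functions may be unbounded. An example of BLACKWELL [1] shows that they cannot always be replaced by a constant.

We show that the obstruction is a failure of uniform integrability, and that the size of the uncollected value is irrelevant. Let $u$ be finite and let $\mu$ be positive and excessive, for instance constant.

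- If $s^+$ is uniformly integrable relative to $\mu$ along each nearly conserving policy, then one policy is within $\varepsilon\mu$ of $s$ (theorem 3.1). No contraction is needed, nor any uniformity over policies or starting states. This contains the theorem of [9] and, for positive $\ell$, the bound of [4].
- The condition is exact. Fix the transition law and a nonnegative upper bound for the rewards, with finite value. The approximation is possible for all rewards below this bound if and only if that value is uniformly integrable along every policy. Otherwise there are rewards for which every policy has infinite error in norm (theorem 4.1).
- If from each starting state the total positive reward has a moment of order greater than one, bounded over the decision rules, then the error can be made less than a constant $\varepsilon$, however fast the value grows (corollary 5.1).
- With no further assumption, the error $\varepsilon\ell$ can be made $o(\ell)$ as well, and no fixed rate is possible (corollary 5.2 and example 5.2).

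The equality $s=v^*$ holds under a condition on return probabilities which covers both finite action sets and the model of [9].

Section 2 fixes the model. Sufficiency is proved in section 3 and necessity in section 4. Section 5 compares the assumptions with earlier ones and determines when successive approximations still converge in norm.

## 2. THE MODEL AND THE ASSUMPTIONS

The set $A$ carries a σ-field containing the singletons.

**ASSUMPTION 2.1.** The real functions $r(i,a)$ and $p^a(i,j)\ge0$ are measurable in $a$, and $\sum_jp^a(i,j)\le1$.

The missing probability leads to an absorbing extra state, in which all rewards and all functions vanish. Discounting is therefore included. We write $e$ for the function equal to 1 on $S$. Limits and inequalities between functions are componentwise unless a norm is shown.

**DEFINITION 2.1.**

(i) A *decision rule* $\pi$ may be randomized and history dependent. With a starting state $i$ it determines a law $\mathbb P_i^\pi$ for the states and actions $(X_n,Z_n)$. We put $r_n:=r(X_n,Z_n)$. For a stopping time $\tau$ and a function $x$, we put $x(X_\tau):=0$ on $\{\tau=\infty\}$.

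(ii) A *policy* is a map $f:S\to A$, used at all times. Its reward vector and transition matrix are $r(f)$ and $P(f)$. Further $L(f)x:=r(f)+P(f)x$ and $Ux:=\sup_fL(f)x$.

(iii) A function $x:S\to[0,\infty)$ is *$f$-excessive* if $P(f)x\le x$. It is *excessive* if this holds for all $f$.

**ASSUMPTION 2.2.**

(i) $u(i):=\sup_\pi\mathbb E_i^\pi\sum_nr_n^+<\infty$ for all $i$. Hence $v_i(\pi):=\mathbb E_i^\pi\sum_nr_n$ exists in $[-\infty,\infty)$.

(ii) $s(i):=\sup_fv_i(f)>-\infty$ for all $i$.

(iii) A positive excessive function $\mu$ is given. We write $\|x\|:=\sup_i|x(i)|/\mu(i)$.

By VAN HEE [6] (see also [9, section 2]), the supremum defining $u$ is unchanged if only nonrandomized Markov rules are admitted. So (i) is the first assumption of [9]. The choice $\mu=e$ always satisfies (iii).

With $v^*:=\sup_\pi v(\pi)$ we have $s\le v^*\le u$. The relations $r^+(f)+P(f)u\le u$, $\;v(f)=L(f)v(f)$ and $v^*=Uv^*$ are standard [3]. Moreover,

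$$P(f)^nv(f)^+\le\mathbb E^f\sum_{m\ge n}r_m^+\to0.\tag{2.1}$$

For $x\le u$ we have

$$L(f)^nx=\sum_{m<n}P(f)^mr(f)+P(f)^nx\le u,\tag{2.2}$$

and the sum in (2.2) tends to $v(f)$.

The next assumption replaces both the contraction and the eigenvector assumption.

**ASSUMPTION 2.3.** There is a $\delta>0$ such that every policy $f$ with

$$L(f)^ns\ge s-\delta\mu\quad\text{for all }n\tag{2.3}$$

satisfies

$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\ P(f)^n(s-M\mu)^+=0.\tag{2.4}$$

For $\mu=e$, (2.4) says that the sequence $s^+(X_n)$ is uniformly integrable under each $\mathbb P_i^f$ separately.

**REMARK 2.1.** The similarity transformation (see PORTEUS [12]) replaces $p^a(i,j)$ by $p^a(i,j)\mu(j)/\mu(i)$ and $r(i,a)$ by $r(i,a)/\mu(i)$. The new law is substochastic, and all total expected rewards and excessive functions are divided by $\mu$. In proofs we may therefore take $\mu=e$.

**DEFINITION 2.2.** Let $\theta(i,a)$ be the supremum of the probability of returning to $i$, over all rules that start in $i$ with action $a$. *Condition T* holds if for every $i$ there is a $\theta_i<1$ such that $\theta(i,a)\le\theta_i$ for all but finitely many $a$.

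**REMARK 2.2.** Condition T serves only to identify $s$ with $v^*$, and something is needed for that purpose. Take one state, with actions $k=1,2,\dots$ that pay $-1/k$ and return to it, and one more action that pays $-1$ and stops. Then $v^*=0$ and $s=-1$.

**DEFINITION 2.3.** A *submodel* $B$ allows only the actions in a nonempty measurable set $B(i)\subset A$ in state $i$. It is *finite* if every $B(i)$ is finite. Its set of policies is $F_B$, and $v_B$ is the supremum of $v(\pi)$ over all its decision rules.

## 3. NEARLY OPTIMAL POLICIES

The lemmas of this section use only assumptions 2.1 and 2.2.

**LEMMA 3.1.** *Let $B$ be a submodel and $\tau\ge0$ the entrance time of a set $K\subset S$. If $f(j)\in B(j)$ for $j\notin K$ and $v_i(f)>-\infty$, then*

$$v_B(i)\ge v_i(f)+\mathbb E_i^f\,(v_B-v(f))(X_\tau).$$

**PROOF.** Follow $f$ until $\tau$, and continue with a rule of $B$ that is $\eta$-optimal for the state reached. Letting $\eta\downarrow0$ gives

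$$v_B(i)\ge\mathbb E_i^f\Big[\sum_{n<\tau}r_n+v_B(X_\tau)\Big].$$

Subtract the identity $v_i(f)=\mathbb E_i^f[\sum_{n<\tau}r_n+v(f)(X_\tau)]$, whose terms are integrable. □

For finite action sets the next lemma is due to VAN DER WAL [13]. Scaling small errors by expected numbers of visits is a device also used by KIEFER et al. [8].

**LEMMA 3.2.** *Let $B$ be a finite submodel with $v_B>-\infty$, or the whole model if condition T holds. Then $v_B=\sup_{f\in F_B}v(f)$.*

**PROOF.** For $0<\beta<1$ let $w$ be the supremum, over the rules of $B$, of

$$\mathbb E^\pi\sum_n(\beta^{n+1}r_n^+-r_n^-).$$

Then $w$ is finite, $w\le u$, and $w\uparrow v_B$ as $\beta\uparrow1$. It suffices to find, for $\eta>0$, an $f\in F_B$ with $v(f)\ge w-\eta e$.

Consider a rule of $B$ with $\gamma:=\mathbb E_i^\pi\sum r_n^-<\infty$. Put $\alpha:=\mathbb E_i^\pi\sum\beta^nr_n^+$ and $t:=\beta\alpha-\gamma$. Conditioning on the first transition gives

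$$t+(1-\beta)t^+\le\alpha-\gamma\le\sup_{a\in B(i)}\Big\{r(i,a)+\sum_jp^a(i,j)w(j)\Big\}.$$

So the supremum on the right is at least $w(i)+(1-\beta)w^+(i)$.

If this supremum is attained, let $f(i)$ attain it and put $\xi(i):=0$. Otherwise it is unaffected by the removal of finitely many actions. We can then choose $f(i)$ with $\theta(i,f(i))\le\theta_i$ that comes within $\xi(i):=\eta2^{-i}(1-\theta_i)$ of it. Under $f$, a state of the second kind is visited at most $(1-\theta_i)^{-1}$ times in expectation. Hence $\sum_nP(f)^n\xi\le\eta e$.

Iteration of $L(f)w\ge w+(1-\beta)w^+-\xi$ now yields

$$u\ge L(f)^nw\ge w+(1-\beta)\sum_{m<n}P(f)^mw^+-\eta e.$$

Therefore $P(f)^nw^+\to0$, and (2.2) gives $v(f)\ge w-\eta e$. □

We next pass to finite action sets with a uniformly small loss. For an earlier reduction of action sets see VAN DAWEN [2].

**LEMMA 3.3.** *For every positive excessive $\nu$ there is a finite submodel $B$ with $s-\nu\le v_B\le s$.*

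**PROOF.** Choose policies $f_i$ with $v_i(f_i)\ge s(i)-2^{-i}\nu(i)$, and put $B(j):=\{f_1(j),\dots,f_j(j)\}$. We prove by induction on $i$ that

$$v_B(i)\ge s(i)-(1-2^{-i})\nu(i).$$

The policy $f_i$ is allowed outside $K:=\{1,\dots,i-1\}$. On $K$ the induction hypothesis gives $v_B-v(f_i)\ge-(1-2^{1-i})\nu$. Since $\mathbb E_i^{f_i}\nu(X_\tau)\le\nu(i)$, lemma 3.1 gives

$$v_B(i)\ge s(i)-2^{-i}\nu(i)-(1-2^{1-i})\nu(i),$$

as required. The inequality $v_B\le s$ follows from lemma 3.2. □

**LEMMA 3.4.** *Let $B$ be finite with $v_B>-\infty$, let $f\in F_B$, and let $\ell$ be excessive with $v_B-v(f)\le\ell$ on $K\subset S$. Obtain $B'$ from $B$ by allowing only $f(j)$ in the states $j\in K$. Then $v_B-\ell\le v_{B'}\le v_B$.*

**PROOF.** Let $g\in F_B$ with $v_i(g)>-\infty$. As $f\in F_{B'}$, we have on $K$

$$v_{B'}-v(g)\ge v(f)-v_B\ge-\ell.$$

Lemma 3.1, applied to $B'$ and $g$, gives $v_{B'}(i)\ge v_i(g)-\ell(i)$. Take the supremum over $g$ and use lemma 3.2. The other inequality is obvious. □

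The following construction fixes the actions on growing sets of states, as ORNSTEIN [10] did (see also [8]). The limit policy need not collect the value. We show that it nearly conserves the value and drives it to zero in probability.

**LEMMA 3.5.** *Let $\varepsilon>0$ and let $\nu$ be positive and excessive. There are a policy $f$ and a function $w$ such that*

(a) *$s-\varepsilon\mu\le w\le s$, and for every $\eta>0$ there is a constant $C_\eta$ with $s-w\le\eta\mu+C_\eta\nu$;*

(b) *$w\le L(f)w$;*

(c) *$\liminf_nP(f)^n\min\{w^+,\mu\}=0$.*

**PROOF.** Take $\mu=e$. Replacing $\nu$ by the excessive function $\min\{\nu,e\}$, we may assume $\nu\le e$. Let $i_1,i_2,\dots$ list every state infinitely often, and put $\eta_k:=\varepsilon2^{-k-1}$. We construct decreasing finite submodels $B_k$ with finite values $w_k:=v_{B_k}$. By lemma 3.3 we can start with $s-\frac\varepsilon2\nu\le w_0\le s$.

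Given $B_{k-1}$, write $i=i_k$. By lemma 3.2 choose $f_k\in F_{B_{k-1}}$ with

$$w_{k-1}(i)-v_i(f_k)\le\min\{\eta_k,\eta_k^2\}.$$

The set $G:=\{j: w_{k-1}(j)-v_j(f_k)\le\eta_k\}$ contains $i$. Lemma 3.1 with $K=S\setminus G$ shows that, from $i$ under $f_k$, the set $S\setminus G$ is visited with probability at most $\eta_k$. By (2.1) choose $N_k\ge k$ with

$$\mathbb E_i^{f_k}v(f_k)^+(X_{N_k})\le\eta_k.\tag{3.1}$$

Then choose a finite set $K_k$, with $i\in K_k\subset G$, so large that

$$\mathbb P_i^{f_k}\big(X_n\in S\setminus K_k\text{ for some }n\le N_k\big)\le2\eta_k.\tag{3.2}$$

Obtain $B_k$ from $B_{k-1}$ by allowing only $f_k$ on $K_k$. With $b_k:=\max_{K_k}1/\nu$, lemma 3.4 gives

$$0\le w_{k-1}-w_k\le\eta_k\min\{e,b_k\nu\}.\tag{3.3}$$

Thus $w_k$ decreases uniformly to a function $w\ge s-\varepsilon e$. For the second part of (a), sum (3.3), using the bound $\eta_kb_k\nu$ for finitely many $k$ and $\eta_ke$ for the others.

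Every state $j$ lies in some $K_k$, so $B_k(j)$ is eventually a singleton $\{f(j)\}$. This defines $f$, and $f=f_k$ on $K_k$. For large $k$ every rule of $B_k$ started in $j$ begins with $f(j)$, whence $w_k(j)\le(L(f)w_k)(j)$. Uniform convergence gives (b).

For (c), note that $f$ and $f_k$ generate the same process until the first visit to $S\setminus K_k$. Also $w^+\le v(f_k)^++\eta_k$ on $K_k$. So (3.1) and (3.2) imply

$$\mathbb E_{i_k}^f\min\{w^+,e\}(X_{N_k})\le4\eta_k.$$

Each state occurs infinitely often among the $i_k$, and $N_k\to\infty$. This proves (c). □

**THEOREM 3.1.** *Let assumptions 2.1, 2.2 and 2.3 hold.*

(i) *For every $\varepsilon>0$ there is a policy $f$ with*

$$\|s-v(f)\|\le\varepsilon.$$

*Given any positive excessive $\nu$, it can be chosen so that in addition $s-v(f)\le\eta\mu+C_\eta\nu$ for every $\eta>0$, with finite constants $C_\eta$.*

(ii) *A policy $f$ satisfies $v(f)=s$ if and only if $L(f)s=s$ and $\liminf_nP(f)^n\min\{s^+,\mu\}=0$.*

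(iii) *If condition T holds, then $s=v^*$, so that (1.1) holds.*

**PROOF.** (i) We may assume $\varepsilon\le\delta$. Take $f$ and $w$ from lemma 3.5. Then

$$L(f)^ns\ge L(f)^nw\ge w\ge s-\delta\mu,$$

so $f$ satisfies (2.3) and hence (2.4). For $M\ge1$,

$$w^+\le M\min\{w^+,\mu\}+(s-M\mu)^+.$$

By (c) it follows that

$$\liminf_nP(f)^nw^+\le\limsup_nP(f)^n(s-M\mu)^+,$$

and the right side tends to 0 as $M\to\infty$. By (b) and (2.2),

$$w\le v(f)+\liminf_nP(f)^nw^+=v(f).$$

Both assertions now follow from (a).

(ii) The "if" part is the preceding argument with $w=s$. The converse follows from $v(f)=L(f)v(f)$ and (2.1).

(iii) This is lemma 3.2. □

**REMARK 3.1.** In (iii), any other condition giving $s=v^*$ may be used instead, for example $r\ge0$ [10] or the condition of [14] quoted in the introduction.

## 4. NECESSITY OF UNIFORM INTEGRABILITY

We now fix the transition law and the weight $\mu$, and let the rewards vary below a given bound.

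**THEOREM 4.1.** *Let $c(i,a)\ge0$ be measurable in $a$, with $z:=\sup_\pi\mathbb E^\pi\sum_nc(X_n,Z_n)$ finite. Let $\mathcal R$ be the class of measurable real reward functions $r\le c$ for which $s>-\infty$. The following are equivalent.*

(a) *For every policy $f$, $\ \lim_M\limsup_nP(f)^n(z-M\mu)^+=0$.*

(b) *For every $r\in\mathcal R$, $\ \inf_f\|s-v(f)\|=0$.*

(c) *For every $r\in\mathcal R$, some policy has $\|s-v(f)\|<\infty$.*

*Under condition T one may read $v^*$ for $s$ throughout.*

**PROOF.** Since $s\le u\le z$, theorem 3.1 shows that (a) implies (b). Clearly (b) implies (c), and the last sentence follows from lemma 3.2. Suppose that (a) fails, and take $\mu=e$. We construct rewards for which (c) fails.

*Step 1. The part of $z$ that escapes through high values.* Let $T_M\ge0$ be the entrance time of $\{z\ge M\}$. For a policy $g$ put $Q_M^gx:=\mathbb E^gx(X_{T_M})$. Optional stopping and the strong Markov property give the following facts.

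- $Q_M^ge\le z/M$, and $Q_M^gQ_{M'}^g=Q_{M'}^g$ for $M'\ge M$.
- If $x$ is $g$-excessive, then $Q_M^gx$ is $g$-excessive, at most $x$, and nonincreasing in $M$.
- If two policies $g,g'$ agree outside a finite set $K$, then for $x\ge0$

$$Q_M^gx\le Q_M^{g'}x+\big(\max_KQ_M^gx\big)e.\tag{4.1}$$

For (4.1), split the paths according to whether they have visited $K$ by time $T_M$. A maximum over the empty set is 0.

Define $d_g:=\lim_MQ_M^gz$. This is the limit used in the class (D) criterion of JOHNSON & HELMS [7]. On $\{z<M\}$ we have $Q_M^gz=P(g)Q_M^gz$. Dominated convergence therefore yields

$$P(g)d_g=d_g,\qquad Q_M^gd_g=d_g.\tag{4.2}$$

Since $(z-Me)^+\le Q_M^gz$, also $P(g)^n(z-Me)^+\le Q_M^gz$ for all $n$. As (a) fails, there are thus a policy $h$ and a state $i_0$ with $d_h(i_0)>0$. Put

$$d:=d_h,\qquad q:=z-d+e.$$

The function $q$ is $h$-excessive. We claim that

$$\lim_MQ_M^gq=0\quad\text{whenever }g=h\text{ outside a finite set }K.\tag{4.3}$$

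Indeed, let $m:=\max_Kz$. Applying (4.1) to $z$ gives $d_g\le d+me$. Hence $q\le z-d_g+(m+1)e$, and by (4.2)

$$Q_M^gq\le Q_M^gz-d_g+(m+1)z/M\to0.$$

*Step 2. A finite submodel.* We choose inductively increasing numbers $M_k>0$, disjoint finite sets $S_k\subset\{z\ge M_k\}$, and finite action sets $B(j)\ni h(j)$ for $j\in S_k$.

Let $K_k:=S_1\cup\dots\cup S_{k-1}$. Let $F_k$ be the finite set of policies that use actions from $B(j)$ on $K_k$ and equal $h$ elsewhere. It contains $h$. By (4.3) choose $M_k$, larger than its predecessors and than $\max_{K_k}z$, such that

$$(Q_{M_k}^gq)(j)\le4^{-k}\qquad(g\in F_k,\ j\in K_k\cup\{i_0\}).\tag{4.4}$$

Next we arrange that almost all of $d$ can be collected in $S_k$. For $M>M_k+2$,

$$Q_M^h\big(z-(M_k+2)e\big)\ge d-(M_k+2)z/M.$$

So we can choose such an $M$ and a finite set $J\subset\{z\ge M\}$ with

$$Q_M^h\big[(z-(M_k+2)e)1_J\big](i)\ge d(i)-1/k\qquad(i\le k).\tag{4.5}$$

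For $j\in J$ take a nonrandomized Markov rule $\pi_j$ whose expected total $c$-reward from $j$ is at least $z(j)-1$. At most $M_k$ of this is earned from the first visit to $\{z<M_k\}$ onward. By monotone convergence there are a time $n_j$ and a finite set $H_j\subset\{z\ge M_k\}$ such that $\pi_j$ earns at least $z(j)-M_k-2$ before the earlier of time $n_j$ and the first exit from $H_j$.

Put $S_k:=\bigcup_{j\in J}H_j$. This set is disjoint from $K_k$. For $l\in S_k$, let $B(l)$ consist of $h(l)$ and the actions that the rules $\pi_j$, $j\in J$, prescribe in $l$ before time $n_j$. This completes the induction. Outside $\bigcup_kS_k$ put $B(l):=\{h(l)\}$.

For the $M$ and $J$ of stage $k$, consider the following rule of $B$. It follows $h$ until $T_M$. If it is then in a state $j\in J$, it runs $\pi_j$ for $n_j$ steps or until it leaves $H_j$. At all other times it uses $h$. By (4.5), from each $i\le k$ it earns an expected $c$-reward of at least $d(i)-1/k$ within $S_k$.

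*Step 3. The rewards.* Define

$$r(j,a):=\begin{cases}(1-2^{-k})\,c(j,a)&\text{if } j\in S_k,\ a\in B(j),\\ 0&\text{if } j\notin\bigcup_kS_k,\ a=h(j),\\ -z(j)-j&\text{if } a\notin B(j).\end{cases}$$

The rewards in $B$ are nonnegative. The rules of step 2 give $v_B(i)\ge(1-2^{-k})(d(i)-1/k)$ for all $k\ge i$. By lemma 3.2, $s\ge v_B\ge d$. In particular $r\in\mathcal R$.

If (c) were true, some policy $f$ would satisfy

$$v(f)\ge d-Ce\tag{4.6}$$

with a constant $C\ge1$. We may assume $f\in F_B$. To see this, note that $f(j)\notin B(j)$ implies $v_j(f)\le-j$, and hence $j\le C$. Replace $f$ by $h$ in these finitely many states. From the first visit to one of them, the old policy earns at most $\max_{j\le C}z(j)$ and the new one at least 0. So (4.6) persists with a larger $C$.

*Step 4. The contradiction.* Let

$$y_k:=\mathbb E^f\sum_nc(X_n,Z_n)1_{S_k}(X_n).$$

Then $\sum_ky_k\le z$ and $v(f)=\sum_k(1-2^{-k})y_k$. By (4.6),

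$$2^{-k}y_k\le z-v(f)\le z-d+Ce\le Cq.$$

Since $S_k\subset\{z\ge M_k\}$, we have $y_k=Q_{M_k}^fy_k$. The operator $Q_{M_k}^f$ depends only on the actions of $f$ on $\{z<M_k\}$, and there $f$ agrees with some $g\in F_k$. Hence (4.1) and (4.4) give

$$y_k\le C2^kQ_{M_k}^gq\le C2^kQ_{M_k}^hq+C2^{-k}e.$$

Sum over $k$ and use (4.6) again:

$$d\le2Ce+C\sum_k2^kQ_{M_k}^hq.$$

Apply $Q_M^h$ to this inequality and evaluate at $i_0$. The left side remains $d(i_0)$, by (4.2). As $q$ is $h$-excessive, $Q_M^hQ_{M_k}^hq$ is bounded both by $Q_{M_k}^hq$ and by $Q_M^hq$. With (4.4) we obtain

$$d(i_0)\le\frac{2Cz(i_0)}M+C\sum_k2^k\min\big\{4^{-k},\,(Q_M^hq)(i_0)\big\}.$$

By (4.3) and dominated convergence the right side tends to 0 as $M\to\infty$. This contradicts $d(i_0)>0$. □

**REMARK 4.1.** Suppose that $P(f)\mu\le\rho_*\mu$ for all $f$, with $\rho_*<1$. Then (a) reduces to $P(f)^nz\to0$ for every policy. In contracting models this familiar sufficient condition is therefore also necessary for (b).

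## 5. ANALYSIS OF THE ASSUMPTIONS

Assumptions 2.1 and 2.2 are in force in the lemmas and corollaries below. We begin with three ways of verifying assumption 2.3.

**LEMMA 5.1.** *Each of the following implies assumption 2.3.*

(i) *For every policy $f$ there is a constant $C_f$ with $\inf_{n\ge0}P(f)^ns\le C_f\mu$.*

(ii) *There is an excessive $\psi$ such that for every $\eta>0$ we have $s\le\eta\psi+C_\eta\mu$ with some constant $C_\eta$.*

(iii) *$\mu=e$, and for every $i$ there is a convex nondecreasing $\Phi_i\ge0$ with $\Phi_i(t)/t\to\infty$ and $\sup_\pi\mathbb E_i^\pi\Phi_i(\sum_nr_n^+)<\infty$.*

**PROOF.** (i) Let $f$ satisfy (2.3) and put $y:=\mathbb E^f\sum_nr_n^+$. By (2.2), $s-\delta\mu\le y+P(f)^ns$ for all $n$. Hence $(s-M\mu)^+\le y$ for $M\ge\delta+C_f$, while $P(f)^ny\to0$.

(ii) For $M\ge C_\eta$ we have $P(f)^n(s-M\mu)^+\le\eta\psi$.

(iii) Follow $f$ for $n$ steps. From the state $j$ reached, use a rule whose expected positive reward is at least $u(j)/2$. Jensen's inequality gives

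$$\mathbb E_i^f\Phi_i\big(u(X_n)/2\big)\le\sup_\pi\mathbb E_i^\pi\Phi_i\Big(\sum_mr_m^+\Big).$$

So $u(X_n)$ is uniformly integrable, and $s^+\le u$. □

**COROLLARY 5.1.** *Suppose that for every $i$ there is an $\alpha_i>1$ with $\sup_\pi\mathbb E_i^\pi(\sum_nr_n^+)^{\alpha_i}<\infty$. Then for every $\varepsilon>0$ there is a policy with $v_i(f)\ge s(i)-\varepsilon$ for all $i$. If $r\ge0$ or condition T holds, then $v_i(f)\ge v^*(i)-\varepsilon$ for all $i$.*

We now derive the theorem of [9].

**CONDITIONS OF VAN NUNEN AND WESSELS.** Assumptions 2.1 and 2.2(i) hold. With $\bar r(i):=\sup_ar(i,a)$, there are a positive $\mu$, numbers $\rho,\rho_*\in(0,1)$ and $M_1<\infty$ such that for all $f$

$$P(f)\mu\le\rho_*\mu,\qquad\|P(f)\bar r-\rho\bar r\|\le M_1.$$

Under these conditions, lemma 3.1 of [9] states that

$$\|P(f_1)\cdots P(f_n)\bar r-\rho^n\bar r\|\le nM_1\max\{\rho,\rho_*\}^{n-1}.$$

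Put $b:=(1-\rho)^{-1}\bar r$. Summation gives $v^*\le b+C\mu$ for some $C$ [9, corollary 3.1]. It also gives $v(f)\ge b-C'\mu$ for any $f$ with $r(f)\ge\bar r-\mu$. So $s$ and $v^*$ are at finite distance from $b$, and $P(f)^ns\to0$ for all $f$. Thus lemma 5.1(i) applies.

Optional stopping of $\mu(X_n)$ gives $\theta(i,a)\le\rho_*$, so condition T holds. Since $v^*=Uv^*$, the value is the fixed point considered in [9]. Finally $P(f)^n\mu\to0$, so theorem 3.1(ii) shows that every conserving policy is optimal. All assertions of [9, theorem 3.1] follow.

In the theorem of FEINBERG & SONIN [4], a positive excessive error function $\ell$ has to dominate $\liminf_nP(f)^ns$ for all policies. (They also allow $\ell$ to vanish in certain states, a case we do not treat.) Lemma 5.1(i) and theorem 3.1, with $\mu=\ell$ and $\nu=e$, recover their bound and sharpen it.

**COROLLARY 5.2.** *Let $\ell$ be positive and excessive with $\inf_nP(f)^ns\le\ell$ for all $f$. For instance, take $\ell=u+e$, or $\ell=u$ if $u$ is positive. Then for every $\varepsilon>0$ there is a policy $f$ with $s-v(f)\le\varepsilon\ell$ and*

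$$\frac{s(i)-v_i(f)}{\ell(i)}\to0\quad\text{as }\ell(i)\to\infty.$$

The first example below shows that assumption 2.3 is strictly weaker than the hypothesis of [4]. The second shows that the two corollaries are sharp.

**EXAMPLE 5.1.** The states are the pairs $(m,n)$ of positive integers. Stopping pays $m(1-1/n)$. Waiting pays nothing and leads to $(m+1,n+1)$ with probability $2^{-n}$, and otherwise to $(m,n+1)$. Here $s(m,n)=v^*(m,n)=m+2^{1-n}$.

The policy that always waits satisfies $P(f)s=s$. So every $\ell$ admitted in [4] dominates $s$, and is unbounded even on the states accessible from one starting point. On the other hand, the total reward is at most $m$ plus a sum of independent indicators with summable means. Its second moment is therefore bounded over all rules, and corollary 5.1 gives a constant error.

**EXAMPLE 5.2** (after BLACKWELL [1]). Let $0\le\lambda_m\le2^m$ with $\lambda_m=o(2^m)$. In state $m$, stopping pays $2^m-\lambda_m$. Continuing pays nothing and leads to $m+1$ with probability $\frac12$, and otherwise out of the system. Then $u(m)=v^*(m)=s(m)=2^m$.

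A policy either stops in infinitely many states or earns nothing from all large states. In both cases it loses at least $\lambda_m$ for infinitely many $m$.

The choice $\lambda_m=m$ shows that corollary 5.1 fails for $\alpha_i=1$, even with discounting. Given any positive $\varphi(t)=o(t)$, the choice $\lambda_m=\min\{2^m,(2^m\varphi(2^m))^{1/2}\}$ shows that no policy has error $O(\varphi(u))$. So no universal rate can be added to corollary 5.2.

We finish with successive approximations. In [9] they converge in norm, and theorem 3.1 makes no such claim. PENG, STACHURSKI & YANG [11] obtain monotone convergence without contraction, assuming that greedy policies exist and that every policy operator is globally stable. Neither is assumed here. The next elementary lemma shows that convergence in norm forces contraction, though only for the nearly conserving actions.

**LEMMA 5.2.** *For $\kappa>0$ let $F^\kappa:=\{f:L(f)v^*\ge v^*-\kappa\mu\}$. Then $\|U^nv-v^*\|\to0$ for all $v$ with $\|v-v^*\|<\infty$ if and only if, for some $\kappa>0$ and $N\ge1$,*

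$$P(f_1)\cdots P(f_N)\mu\le\tfrac12\mu\quad\text{for all }f_1,\dots,f_N\in F^\kappa.$$

*In that case the convergence is geometric.*

**PROOF.** "Only if". Choose $N$ with $U^N(v^*+\mu)\le v^*+\frac14\mu$, and put $\kappa:=1/(4N)$. For $f_1,\dots,f_N\in F^\kappa$,

$$v^*-\tfrac14\mu+P(f_1)\cdots P(f_N)\mu\le L(f_1)\cdots L(f_N)(v^*+\mu)\le v^*+\tfrac14\mu.$$

"If". The map $\Psi x:=U(v^*+x)-v^*$ is monotone, convex and nonexpansive, and $\Psi0=0$. For $0\le x\le\kappa\mu$, the actions excluded from $F^\kappa$ contribute negative terms to the supremum defining $\Psi x$. Hence $\Psi x\le\sup_{f\in F^\kappa}P(f)x$. Since $F^\kappa$ is a product of action sets, iteration gives $\Psi^N(t\mu)\le\frac12t\mu$ for $0\le t\le\kappa$.

For $t>\kappa$, nonexpansiveness then gives $\Psi^N(t\mu)\le(t-\frac12\kappa)\mu$. Convexity gives $\Psi^N(-t\mu)\ge-\Psi^N(t\mu)$. Consequently

$$\|\Psi^Nx\|\le\|x\|-\tfrac12\min\{\|x\|,\kappa\},$$

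which implies geometric convergence. □

In example 5.1 the criterion of lemma 5.2 fails for $\mu=e$, although (1.1) holds.
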